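# A short proof of order r + 2 convergence in a generalized predictor–corrector method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra showed that a primal–dual method for linear programming attains Q-order at least $r+2$ when it makes $r$ corrections to each affine scaling direction. He also showed that corrections alone solve the problem once the duality gap is small. A short proof of both results is given, including the underlying bounds on the corrected directions. The predictor and all corrections are handled by one inequality, which follows from a linear error bound and the Pythagorean theorem. The method starts at a strictly feasible point near the central path, and no nondegeneracy is assumed.

*Keywords:* Linear programming; Primal–dual methods; Predictor–corrector methods; Simplified Newton steps; Order of convergence

## 1. Introduction

This paper gives a short proof of the asymptotic results of Mehrotra [8] for the generalized predictor–corrector method. Started at a strictly feasible point near the central path, the method with $r$ corrections either terminates or drives the duality gap and each complementarity product to zero with Q-order at least $r+2$. Neither the primal nor the dual solution has to be unique.

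The case $r=0$ corresponds to the quadratic convergence of the Mizuno–Todd–Ye method [9], proved by Mehrotra [7] and by Ye, Güler, Tapia and Zhang [12]. High orders from a reused Jacobian were also obtained by Wright and Zhang [11] and by Gonzaga and Bonnans [4]. Those two papers study different algorithms, for monotone linear complementarity problems, and their results are neither used nor reproved here.

The proof in [8] imports two results from [7]. One provides a strictly complementary optimal solution close to any well centered point, and the other estimates the predictor. The proof then shows that each intermediate point is centered well enough for the first result to apply. It splits the error of the next correction into three terms, bounds each of them, and solves a coupled recursion for the constants.

Two changes remove most of this work.

- We compare each intermediate point with a complementary solution of the *equality constraints only*. This comparison point may have negative entries. Linear algebra therefore supplies it, whether or not the intermediate point is centered.
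- We track the endpoint of a correction, in coordinates $(s,t)$ that separate the large variables from the small ones. A correction becomes the equation $\bar s+\bar t=s-st$, and orthogonality bounds $\bar t$ in one line. The predictor is the case $(s,t)=(0,e)$.

The only outside theorem used is the existence of a strictly complementary solution.

Several ingredients come from earlier work. The comparison with a solution through orthogonality is from [8, Propositions 12 and 13]. Identity (5) and Lemma 4 below are versions of Lemmas 9 and 10 of [8]. The separation of large and small variables follows Bonnans and Gonzaga [1], and the bounds on their sizes go back to Güler and Ye [5]. Lemma 3 uses the elementary equality case of Hoffman's error bound [6], which is closely related to the lifting map in [2]. Tseng [10] used error bounds to prove superlinear convergence to nonisolated solutions.

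Section 2 describes the problem and the method. Section 3 proves the inequality for one correction. Section 4 derives the convergence results.

## 2. Background for the analysis

### 2.1. The linear program and its optimal solutions

Let $A\in\mathbb R^{m\times n}$ have full row rank, and consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Tz: A^Tz+y=c,\ y\ge0\}.$$

We omit $z$, which is determined by $y$. Products, quotients and roots of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. Put

$$\mathcal F=\{(u,v): Au=b,\ c-v\in\operatorname{range}A^T\},\qquad \mathcal L=\ker A\times\operatorname{range}A^T.$$

The affine space $\mathcal F$ is parallel to $\mathcal L$ and carries no sign constraints. We have

$$\Delta u^T\Delta v=0\quad\text{for all }(\Delta u,\Delta v)\in\mathcal L. \tag{1}$$

Let $\mathcal N(\beta)$ be the set of positive $(x,y)\in\mathcal F$ with $\|xy/\mu-e\|\le\beta$, where $\mu=x^Ty/n$. On $\mathcal N(1/4)$,

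$$\tfrac34\mu\le x_iy_i\le\tfrac54\mu. \tag{2}$$

We assume that $\mathcal F$ contains a positive pair. By the Goldman–Tucker theorem [3], there is then a nonnegative $(x^*,y^*)\in\mathcal F$ with $x^*y^*=0$ and $x^*+y^*>0$. Fix such a pair, and put

$$B=\{i:x_i^*>0\},\qquad N=\{i:y_i^*>0\},\qquad \gamma=\min_i(x_i^*+y_i^*)>0.$$

The sets $B$ and $N$ are called $\sigma^*$ and $\bar\sigma^*$ in [8].

### 2.2. The generalized predictor–corrector method

We describe one major iteration of the method of [8], starting from $(x,y)\in\mathcal N(1/4)$.

#### 2.2.1. Predictor and corrections

Set $(u^0,v^0)=(x,y)$. For $k=0,\dots,r$, let $(\bar u^k,\bar v^k)$ be the unique point of $\mathcal F$ with

$$y(\bar u^k-u^k)+x(\bar v^k-v^k)=-u^kv^k. \tag{3}$$

All these systems have the same nonsingular matrix, the Jacobian at $(x,y)$. Define

$$(\bar d_x^k,\bar d_y^k)=(\bar u^k-x,\ \bar v^k-y),\qquad (u(\tau),v(\tau))=(x,y)+\tau(\bar d_x^k,\bar d_y^k).$$

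For $k=0$ this direction is the predictor, and for $k\ge1$ it is the direction after $k$ corrections. The next intermediate point is $(u^{k+1},v^{k+1})=(u(\tau_k),v(\tau_k))$.

#### 2.2.2. Step length

Equation (3) can be rearranged as

$$y\bar d_x^k+x\bar d_y^k=-xy-(u^k-x)(v^k-y). \tag{4}$$

Summing the components and using (1) gives

$$u(\tau)^Tv(\tau)=(1-\tau)n\mu. \tag{5}$$

Let $\eta=0.2/\sqrt n$. Call $\tau\in[0,1]$ *admissible* if $u(\tau),v(\tau)\ge0$ and

$$\left\|\frac{u(\tau)v(\tau)}{xy}-(1-\tau)e\right\|_\infty\le\eta(1-\tau). \tag{6}$$

For $\tau<1$, identity (5) shows that (6) is exactly the step condition [8, (4)]. The step $\tau_k$ is the largest admissible $\tau$. If $\tau_k=1$, the new point is optimal and the method stops. Otherwise the new point is positive.

#### 2.2.3. Centering

Put $(\hat x,\hat y)=(u^{r+1},v^{r+1})$ and $\hat\mu=(1-\tau_r)\mu$. The next major iterate is $(\hat x+\Delta x,\hat y+\Delta y)$, where

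$$(\Delta x,\Delta y)\in\mathcal L,\qquad \hat y\Delta x+\hat x\Delta y=\hat\mu e-\hat x\hat y.$$

### 2.3. A known property of centering

The following fact is standard [9]. We include the proof for completeness.

**Lemma 1.** *If the method does not stop, then $(\hat x,\hat y)\in\mathcal N(1/2)$, and the next major iterate lies in $\mathcal N(1/4)$ and has duality gap $n\hat\mu$.*

**Proof.** By (6), $\hat x\hat y/\hat\mu=(xy/\mu)(e+\nu)$ with $\|\nu\|\le0.2$. Hence $\|\hat x\hat y/\hat\mu-e\|\le\frac14+\frac54(0.2)=\frac12$.

The vectors $(\hat y/\hat x)^{1/2}\Delta x$ and $(\hat x/\hat y)^{1/2}\Delta y$ are orthogonal, so

$$\|\Delta x\Delta y\|\le\tfrac12\|(\hat x\hat y)^{-1/2}(\hat\mu e-\hat x\hat y)\|^2\le\hat\mu/4.$$

At step length $\alpha\in[0,1]$ the products are $(1-\alpha)\hat x\hat y+\alpha\hat\mu e+\alpha^2\Delta x\Delta y\ge(\hat\mu/4)e$, so positivity is preserved. At $\alpha=1$ they are $\hat\mu e+\Delta x\Delta y$, with mean $\hat\mu$. □

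## 3. The effect of one correction

Fix $(x,y)\in\mathcal N(1/4)$. We give each $(u,v)\in\mathcal F$ the *coordinates* $(s,t)$ defined by

$$(1+s_i,\ t_i)=\begin{cases}(u_i/x_i,\ v_i/y_i),& i\in B,\\ (v_i/y_i,\ u_i/x_i),& i\in N.\end{cases}$$

Thus $s$ is the relative change in the large variables, and $t$ is the remaining fraction of the small ones. The point $(x,y)$ has coordinates $(0,e)$, and

$$uv/(xy)=(e+s)t. \tag{7}$$

Let $\omega_i=x_iy_i/\min_jx_jy_j$ and $\|g\|_\omega^2=\sum_i\omega_ig_i^2$. By (2), $\|g\|\le\|g\|_\omega\le\sqrt{5/3}\,\|g\|$. For two points of $\mathcal F$ with coordinates $(s,t)$ and $(s',t')$, equation (1) says that $\sum_i\omega_i(s_i-s_i')(t_i-t_i')=0$. The Pythagorean theorem then gives

$$\|t-t'\|_\omega\le\|(s-s')+(t-t')\|_\omega. \tag{8}$$

We write $(s^k,t^k)$ and $(\bar s^k,\bar t^k)$ for the coordinates of $(u^k,v^k)$ and $(\bar u^k,\bar v^k)$. The next theorem drives the induction in Section 4.

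**Theorem 2.** *There is a constant $K>0$, depending only on $A,b,c$, such that for every $(x,y)\in\mathcal N(1/4)$ and every $k$ with $0\le t^k\le e$,*

$$\|\bar t^k\|_\omega\le(K\mu+\|s^k\|_\omega)\|t^k\|_\infty,\qquad \|\bar s^k\|_\omega\le\|s^k\|_\omega+\|\bar t^k\|_\omega.$$

We first prove two lemmas. Lemma 3 provides $K$ and the comparison point for Theorem 2. Lemma 4 turns bounds on $(\bar s^k,\bar t^k)$ into a bound on the step length.

**Lemma 3.** *There is a constant $K>0$, depending only on $A,b,c$, with the following property. For every $(x,y)\in\mathcal N(1/4)$ and every point of $\mathcal F$ with coordinates $(s,t)$, some point of $\mathcal F$ has coordinates $(s',0)$ with*

$$\|s-s'\|_\omega\le K\mu\|t\|_\infty.$$

**Proof.** Applying (1) to $(x-x^*,y-y^*)$ gives $x^Ty^*+y^Tx^*=n\mu$. Hence the entries of $(y_B,x_N)$ are at most $n\mu/\gamma$. By (2), the entries of $(x_B,y_N)$ are then at least $3\gamma/(4n)$.

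The linear map $(\Delta u,\Delta v)\mapsto(\Delta v_B,\Delta u_N)$ on $\mathcal L$ has a linear right inverse on its range. So there is $H>0$, independent of $(x,y)$, such that each $g$ in the range has a preimage of Euclidean norm at most $H\|g\|_\infty$.

Let $(u,v)$ be the given point. The vector $(v_B,u_N)$ is in the range, because it is the image of $(u-x^*,v-y^*)$. Its entries are at most $(n\mu/\gamma)\|t\|_\infty$ in absolute value. Subtract the preimage just described from $(u,v)$. The result lies in $\mathcal F$ and has coordinates $(s',0)$, where

$$\|s-s'\|_\omega\le\sqrt{5/3}\cdot\frac{4n}{3\gamma}\cdot H\,\frac{n\mu}{\gamma}\|t\|_\infty.$$

Take $K=2Hn^2/\gamma^2$. □

**Lemma 4.** *Suppose $\|\bar s^k\|_\infty\le\eta/3$ and $\|\bar t^k\|_\infty\le\varepsilon$, with $\varepsilon>0$. Then every $\tau\in[0,1]$ with $1-\tau\ge10\sqrt n\,\varepsilon$ is admissible. In particular, $1-\tau_k\le10\sqrt n\,\varepsilon$.*

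**Proof.** The coordinates of $(u(\tau),v(\tau))$ are

$$\big(\tau\bar s^k,\ (1-\tau)e+\tau\bar t^k\big). \tag{9}$$

The second vector equals $(1-\tau)(e+g)$ with $\|g\|_\infty\le\varepsilon/(1-\tau)\le\eta/2$. Both $e+\tau\bar s^k$ and $e+g$ are positive, and

$$\|(e+\tau\bar s^k)(e+g)-e\|_\infty\le\eta/3+\eta/2+\eta^2/6\le\eta.$$

By (7), this is (6). □

**Proof of Theorem 2.** Drop the index $k$. Dividing (3) by $xy$ gives $(\bar s-s)+(\bar t-t)=-(e+s)t$, that is,

$$\bar s+\bar t=s-st. \tag{10}$$

Take $(s',0)$ from Lemma 3, and apply (8) to $(\bar s,\bar t)$ and $(s',0)$:

$$\|\bar t\|_\omega\le\|\bar s+\bar t-s'\|_\omega=\|(s-s')-st\|_\omega\le(K\mu+\|s\|_\omega)\|t\|_\infty.$$

The second bound follows from $\bar s=s(e-t)-\bar t$ and $0\le t\le e$. □

## 4. Asymptotic convergence

We now iterate Theorem 2. This gives the bounds on the corrected directions, and the order of convergence follows from them.

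**Theorem 5.** *Let $(x,y)\in\mathcal N(1/4)$, and assume that $\theta:=36\sqrt n\,K\mu\le1/2$. Put $\varepsilon_k=K\mu\theta^k$. For every $k\ge0$ reached by the method,*

$$\|\bar t^k\|_\omega\le\varepsilon_k,\qquad \|\bar s^k\|_\omega\le\varepsilon_0+\dots+\varepsilon_k\le2K\mu, \tag{11}$$

*and $1-\tau_k\le10\sqrt n\,\varepsilon_k$. In particular, with $C^1_k=2K$ and $C_k^2=K(36\sqrt n\,K)^k$,*

$$\frac{|(\bar d_x^k)_i|}{x_i}\le C_k^1\mu,\qquad \left|1+\frac{(\bar d_y^k)_i}{y_i}\right|\le C_k^2\mu^{k+1}\qquad(i\in B),$$

$$\frac{|(\bar d_y^k)_i|}{y_i}\le C_k^1\mu,\qquad \left|1+\frac{(\bar d_x^k)_i}{x_i}\right|\le C_k^2\mu^{k+1}\qquad(i\in N).$$

**Proof.** Theorem 2 with $(s^0,t^0)=(0,e)$ gives (11) for $k=0$.

Suppose (11) holds for $k$. Since $2K\mu\le1/(36\sqrt n)\le\eta/3$, Lemma 4 gives $1-\tau_k\le10\sqrt n\,\varepsilon_k$. Admissibility gives $t^{k+1}\ge0$, and (9) gives

$$\|s^{k+1}\|_\omega\le\|\bar s^k\|_\omega\le2K\mu,\qquad \|t^{k+1}\|_\infty\le(1-\tau_k)+\varepsilon_k\le12\sqrt n\,\varepsilon_k<1.$$

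Theorem 2 now yields

$$\|\bar t^{k+1}\|_\omega\le3K\mu\cdot12\sqrt n\,\varepsilon_k=\varepsilon_{k+1},\qquad \|\bar s^{k+1}\|_\omega\le\|\bar s^k\|_\omega+\varepsilon_{k+1}.$$

This is (11) for $k+1$. The last four inequalities of the theorem are (11) read componentwise. □

**Remark 6.** Theorem 5 contains Theorem 16 of [8]. That theorem asserts the same four inequalities for a constant $C$ depending on the data, with

$$C_k^1\le C(1+\text{nonnegative terms})\le2C,\qquad C_k^2\le(\hat\beta C)^kC,\qquad \hat\beta=3\sqrt{12n}\,(1+10\sqrt n).$$

Its hypotheses imply $\hat\beta C\mu<1/2$. Taking $C=2K$ above gives $C_k^1=C$ and $C_k^2\le(18\sqrt n\,C)^kC$ whenever $18\sqrt n\,C\mu\le1/2$, and $18\sqrt n<\hat\beta$. We do not compare the numerical values of $C$ in the two papers.

The analysis in [8] works with the prescribed step $1-(1+10\sqrt n)C_k^2\mu^{k+1}$ in place of the largest one. The induction above also covers this rule, with our $C_k^2$. The step is admissible by Lemma 4, and it still gives $(1-\tau_k)+\varepsilon_k\le12\sqrt n\,\varepsilon_k$.

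The analysis in [8] is purely asymptotic, and Remark 1 there suggests a line search to secure global convergence. The next proposition is not needed for the asymptotic estimates. It shows that the unmodified method always reaches the region where they apply.

**Proposition 7.** *For every $(x,y)\in\mathcal N(1/4)$ and every $k$, we have $\tau_k\ge\frac14n^{-3/4}$.*

**Proof.** Put $h^k=(u^k-x)(v^k-y)/(xy)$, $p=\bar d_x^k/x$ and $q=\bar d_y^k/y$. By (4), $p+q=-e-h^k$, so (6) reads

$$\|\tau^2pq-\tau h^k\|_\infty\le\eta(1-\tau).$$

Since $h^{k+1}=\tau_k^2pq$, we get $\|h^{k+1}\|_\infty\le\tau_k\|h^k\|_\infty+(1-\tau_k)\eta$. As $h^0=0$, it follows that $\|h^k\|_\infty\le\eta$ for all $k$. By (1),

$$\|pq\|_\infty\le\tfrac12(\|p\|_\omega^2+\|q\|_\omega^2)=\tfrac12\|e+h^k\|_\omega^2\le1.2\,n.$$

Hence (6) holds whenever $6n^{3/2}\tau^2+2\tau\le1$, and in particular on $[0,\frac14n^{-3/4}]$. On this interval (6) keeps all products positive, so $u(\tau)$ and $v(\tau)$ stay positive by continuity. □

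**Theorem 8.** *Fix $r\ge0$ and start the method at a point of $\mathcal N(1/4)$. Either it stops at an optimal pair, or its major iterates $(x^l,y^l)$ satisfy:*

*(i) $(x^l)^Ty^l\to0$ with Q-order at least $r+2$;*

*(ii) $x_i^ly_i^l\to0$ with Q-order at least $r+2$, for every $i$.*

*More precisely, let $\mu_l=(x^l)^Ty^l/n$ and $M=36\sqrt n\,K$. Then $\mu_{l+1}\le M^{r+1}\mu_l^{r+2}$ whenever $M\mu_l\le1/2$.*

**Proof.** By Lemma 1, all major iterates lie in $\mathcal N(1/4)$, and $\mu_{l+1}=(1-\tau_r)\mu_l$. Proposition 7 gives $\mu_l\to0$. Once $M\mu_l\le1/2$, Theorem 5 gives $1-\tau_r\le(M\mu_l)^{r+1}$. This proves the stated bound and (i). By (2),

$$x_i^{l+1}y_i^{l+1}\le\tfrac54\left(\tfrac43\right)^{r+2}M^{r+1}(x_i^ly_i^l)^{r+2},$$

which proves (ii). □

The same orders hold for the points $(\hat x^l,\hat y^l)$ before centering, since they lie in $\mathcal N(1/2)$ and have gap $n\mu_{l+1}$.

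Finally, we obtain Corollary 19 of [8], together with convergence of the intermediate points themselves.

**Corollary 9.** *Let $(x,y)\in\mathcal N(1/4)$ and $\theta=36\sqrt n\,K\mu\le1/2$. Compute the predictor, and then only corrections, all with the Jacobian at $(x,y)$. Then $(u^k)^Tv^k\le n\mu\theta^k$. The process either stops at an optimal pair or converges to a strictly complementary optimal pair.*

**Proof.** The bound on the gap follows from (5) and Theorem 5. Suppose the process does not stop. By (9) and (10),

$$s^{k+1}-s^k=-(1-\tau_k)\bar s^k-s^kt^k-\bar t^k.$$

By Theorem 5 and its proof, $t^k$ and the right-hand side are $O(\theta^k)$. Hence $(s^k,t^k)$ converges to some $(s^\infty,0)$ with $\|s^\infty\|_\infty\le2K\mu<1$. The limit is a point $(u,v)\in\mathcal F$ with $u_B>0$, $v_N>0$, $u_N=0$ and $v_B=0$. It is therefore optimal and strictly complementary. □
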